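Claude

*Autonomous unpublished manuscript*

**Summary:** The maximization problem of Isaacs and Thrall is studied when the pool is random. A necessary and sufficient condition on the distribution of the total pool is found for the expected profit to have a unique maximizer in every race with that distribution. A second condition does the same for all increasing concave utilities and all budgets. Under these conditions a projective change of variables gives a concave program.

# THE MAXIMIZATION PROBLEM OF ISAACS AND THRALL WITH A RANDOM POOL

## §1. Introduction.

The last section of Thrall [1] treats a problem which depends on a constant $Q$, an exponent $\gamma$ and a positive vector $s$. For $\gamma=1$ it is Isaacs' problem [2] of betting in a pari-mutuel pool: $s_j$ is the money of the other bettors on horse $j$, and $Q$ is the fraction of the pool paid out. For $\gamma\ge1$ the maximum is unique, and the derivative at the origin decides whether any bet is profitable.

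We ask when these conclusions survive if $s$ is random. In practice a bettor does not know $s$, and the money which arrives late may carry information about the winner [3].

They do not always survive. Take $\gamma=1$, $Q=4/5$ and two equally likely horses. Whichever horse wins, let it be equally likely that the others have staked 3 in all, with 2 on the winner, or 1000 in all, with 300 on the winner. The expected return on a very small bet is $29/30$ per unit. A bet of 10 on each horse returns more than $1.04$ per unit.

We determine exactly which distributions of the total $S=s_1+\dots+s_n$, with finite mean, exclude such behavior. For $\gamma\ge1$ the condition is

$$Q\Big(1+\sqrt{E[S]\,E[1/S]}\Big)\le 1+\frac1\gamma. \tag{1}$$

If (1) holds, the problem is equivalent to a strictly concave program, whatever the number of horses, the division of $S$ among them, and its dependence on the winner. If (1) fails, some race with the same distribution of $S$ has two global maximizers. Sections 3 and 4 prove this, together with the corresponding result for $\gamma<1$. Section 5 concerns the number of local maxima, and §6 treats risk-averse bettors. Our counterexamples in those sections let $s$ depend on the winner. For the independent case, in §7, we obtain only upper and lower bounds.

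The closest earlier work concerns known pools or fixed totals. Kallberg and Ziemba [4] study concavity properties of betting models with known pools. Bayraktar and Munk [5] obtain a unique equilibrium with two horses and one large bettor, who faces nonrandom stakes. Moffitt and Ziemba [6] study a lottery syndicate facing a crowd whose tickets are distributed at random. The change of variables used below comes from fractional programming [7, 8], where it is applied to a single ratio. Here the objective is an average of ratios with different denominators, and the question is when one change of variables serves for the whole average. I know of no earlier criterion of this kind.

## §2. Notation and Preliminaries.

As in [1], $v_0$ denotes the sum of the components of a vector $v$, and $\Gamma(\xi)$ is the set of $x\ge0$ with $x_0=\xi$. We write $a_+=\max(a,0)$ and $E[X;A]=E[X1_A]$. The constants $\gamma>0$ and $0<Q<1$ are fixed, and $\tau=1/Q-1$.

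A *race* is a random pair $(s,J)$. Here $s$ is a positive $n$-vector whose total $S=s_0$ has finite mean, and the winner $J$ takes each of the values $1,\dots,n$ with positive probability. The profit of a bet $x\ge0$ is

$$\Pi(x)=Q(x_0+S)(1-q)-x_0=Q\big[S-\tau x_0-(x_0+S)q\big],\qquad q=\Big(\frac{s_J}{s_J+x_J}\Big)^{\gamma}. \tag{2}$$

Let $F=E\Pi$, and let $G(\xi)$ be the maximum of $F$ on $\Gamma(\xi)$. For constant $s$ these are Thrall's functions. The function $F$ is continuous and $F(x)\le Q(ES-\tau x_0)$. Hence it attains a maximum on every nonempty closed set of bets.

On each $\Gamma(\xi)$ the profit is concave. If the race is symmetric in the horses, $G(\xi)$ is therefore attained by dividing $\xi$ equally.

For $r>0$ put

$$d(r)=\frac{\gamma(r+1/r)-2}{2(\gamma+1)}.$$

This is an even, convex function of $\log r$, strictly increasing in $|\log r|$. Our condition on the distribution of $S$ is

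$$E\big[d(S/c)_+\big]\le\tau\quad\text{for some }c>0. \tag{C}$$

If $\gamma\ge1$, then $d\ge0$. When $E[1/S]$ is finite, the best choice is then $c^2=E[S]/E[1/S]$, and (C) becomes (1). When $E[1/S]$ is infinite, both conditions fail.

For $c>0$ we introduce the coordinates

$$y=\frac{x}{c+x_0},\qquad x=\frac{cy}{1-y_0}. \tag{3}$$

Write $C=c+x_0$, so that $1/C$ is affine in $y$. The point $y=\alpha y'+(1-\alpha)y''$ corresponds to $x=\beta x'+(1-\beta)x''$, where

$$\beta/C=\alpha/C',\qquad (1-\beta)/C=(1-\alpha)/C''.$$

It follows that (3) preserves convex sets. It also follows that if $(c+x_0)f(x)$ is concave, or strictly concave, in $x$, then $f$ has the same property in $y$.

## §3. The Maximization Problem.

Suppose that $c$ satisfies (C). Put $C=c+x_0$ and $Z=S+x_0$. Consider a segment of bets with direction $v\ne0$, and a point $x$ in its interior. Necessarily $x\ne0$.

Let $-Q\Delta$ be the second derivative of $C\Pi$ at $x$ in the direction $v$. By (2),

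$$\Delta=2(\tau+q)v_0^2+2(C+Z)q'v_0v_J+CZq''v_J^2, \tag{4}$$

where primes denote derivatives with respect to $x_J$. We have $q''>0$ and

$$(\gamma+1)q'^2\le\gamma qq'', \tag{5}$$

in fact with equality. Minimizing (4) over $v_J$ gives

$$\Delta\ge 2v_0^2\Big[\tau+q-q\,\frac{\gamma(C+Z)^2}{2(\gamma+1)CZ}\Big]=2v_0^2\big[\tau-q\,d(Z/C)\big]. \tag{6}$$

The ratio $Z/C$ lies between $1$ and $S/c$, and $0<q\le1$. Hence

$$q\,d(Z/C)\le d(S/c)_+. \tag{7}$$

We claim that $E\Delta>0$, the value $+\infty$ being allowed. If $v_0=0$, this follows from (4), since $v_J\neq0$ with positive probability. If $v_0\ne0$ and the inequality in (C) is strict, it follows from (6) and (7).

There remains the case $v_0\neq 0$ and $E[d(S/c)_+]=\tau$. It is enough to show that (7) is strict with positive probability.

- If $\gamma\le1$, then $d(S/c)>0$ with positive probability, and on that event $S\ne c$. Since $x_0>0$, the ratio $Z/C$ is then strictly closer to $1$ than $S/c$ is.
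- If $\gamma>1$, then $d>0$ everywhere. Since $x\neq0$, we have $q<1$ with positive probability.

This proves the claim.

Parametrize the segment by $0\le\theta\le1$. The value of $C\Pi$ at the midpoint, less the mean of its values at the ends, is

$$\frac Q2\int_0^1\min(\theta,1-\theta)\,\Delta\,d\theta.$$

By (6) and (7), $\Delta$ has an integrable lower bound independent of $\theta$. We may therefore take expectations under the integral, and the result is positive. The continuous function $CF$ is thus strictly concave. Together with §2, this gives the following theorem.

**Theorem 1.** *If $c$ satisfies (C), then $(c+x_0)F(x)$ is strictly concave in $x$, and $F$ is strictly concave in the coordinates (3). On every nonempty closed convex set of bets, $F$ has exactly one local maximizer, and it is global.*

Since $F(0)=0$, a profitable bet exists exactly when $CF$ has a positive directional derivative at the origin. By monotone convergence, the derivative of $F$ there in a direction $v\geq0$ is $Q\gamma E[Sv_J/s_J]-v_0$. We obtain an extension of Thrall's test [1, (50)].

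**Corollary 1.** *Under (C), the maximum of $F$ over all $x\geq 0$ is positive if and only if $Q\gamma\,E[S/s_j;\,J=j]>1$ for some $j$.*

For example, when $\gamma=1$ and $Q=4/5$, condition (C) reads $E[S]E[1/S]\le9/4$. It holds for a lognormal total whenever the standard deviation of $\log S$ is at most $0.9$.

## §4. Necessity of the Condition.

**Theorem 2.** *Let a distribution on $(0,\infty)$ with finite mean violate (C). Then there is a race whose total has this distribution, and for which $F$ has at least two global maximizers on $x\ge0$.*

In constructing races we enlarge the probability space by independent random variables as needed. We first find an event $A$, on which $S$ is bounded away from $0$ and $\infty$, such that

$$\min_{c>0}E[d(S/c);A]>\tau. \tag{8}$$

For large $N$ the sets

$$\{c:\ E[d(S/c)_+;\ 1/N\le S\le N]\le\tau\}$$

are compact and decrease with $N$. By monotone convergence their intersection is empty, so one of them is empty. Fix this $N$.

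Let $\rho$ range over the measurable functions with values in $[0,1]$ which vanish outside $[1/N,N]$. They form a convex, weak\* compact set. The expression $E[\rho(S)d(S/c)]$ is continuous and linear in $\rho$, and continuous and convex in $\log c$. Under these hypotheses the minimax theorem [9] gives

$$\max_\rho\inf_c E[\rho(S)d(S/c)]=\inf_c\max_\rho E[\rho(S)d(S/c)]>\tau.$$

Take a maximizing $\rho$ and an event $A$ with $P(A\mid S)=\rho(S)$. This proves (8).

Carrying out the minimization in (8), we find

$$\gamma\sqrt{E[S;A]\,E[1/S;A]}>P(A)+(\gamma+1)\tau. \tag{9}$$

Define a constant $\beta$, a random variable $t$, and functions $\psi_\lambda$ for $0<\lambda\le1$, by

$$\beta=\frac{P(A)+(\gamma+1)\tau}{\gamma E[S;A]},\qquad t=\frac{1+\beta S}{\gamma+1}, \tag{10}$$

$$\psi_\lambda(\xi)=\tau\xi+E\big[(\xi+S)(1+\lambda t\xi/S)^{-\gamma};A\big]. \tag{11}$$

These functions decrease as $\lambda$ increases. They have a common value at the origin, which we denote by $\psi(0)$. Differentiation gives

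$$\psi_\lambda'(0)=\tau+E[1-\gamma\lambda t;A],\qquad \psi_1''(0)=\gamma E\Big[\frac{(\gamma+1)t^2-2t}{S};A\Big]. \tag{12}$$

By (9) and (10),

$$\psi_1'(0)=0,\qquad \psi_1''(0)=\frac{\gamma}{\gamma+1}E[\beta^2S-1/S;A]<0. \tag{13}$$

Choose $\xi_1>0$ with $\psi_1(\xi_1)<\psi(0)$, and then $\lambda_2<1$ with $\psi_{\lambda_2}(\xi_1)<\psi(0)$. Since $\psi'_{\lambda_2}(0)>0$, the function $\psi_{\lambda_2}$ is strictly increasing on some interval $[0,\delta]$ with $0<\delta<\xi_1$.

The inequality $(1+u)^{-\gamma}\ge1-\gamma u$ gives

$$\psi_\lambda(\xi)\ge\psi(0)+\big(\tau-\gamma\lambda E[t;A]\big)\xi.$$

Hence there is $\lambda_1\in(0,\lambda_2)$ such that $\psi_{\lambda_1}(\xi)\ge\psi(0)+\tau\xi/2$ for all $\xi\geq0$.

We now construct the race. Take $n>(\gamma+1)/\lambda_1$, and let $J$ be uniform on $1,\dots,n$ and independent of $(S,1_A)$. For $\lambda_1\le\lambda\le\lambda_2$ and $0<\varepsilon<1$ put

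$$s_J=\frac{S}{n\lambda t}\ \text{ on }A,\qquad s_J=\varepsilon S\ \text{ off }A. \tag{14}$$

Divide the positive remainder $S-s_J$ equally among the other horses. This race is symmetric, so $G=Q(ES-\Psi_\lambda)$, where

$$\Psi_\lambda=\psi_\lambda+e,\qquad e(\xi)=E\big[(\xi+S)\big(1+\xi/(n\varepsilon S)\big)^{-\gamma};A^c\big].$$

The term $e$ is nonnegative and independent of $\lambda$. For each $\xi>0$ it tends to zero with $\varepsilon$. We can therefore choose $\xi_0\in(0,\delta)$, and then $\varepsilon$, so small that

$$\Psi_{\lambda_1}(\xi_0)<\min\{\psi_{\lambda_2}(\delta),\ \psi(0)+\tau\delta/2\},\qquad \Psi_{\lambda_2}(\xi_1)<\psi(0). \tag{15}$$

Let $m_1(\lambda)$ and $m_2(\lambda)$ be the minima of $\Psi_\lambda$ on $[0,\delta]$ and $[\delta,\infty)$. They are continuous, because $\Psi_\lambda(\xi)$ is jointly continuous and at least $\tau\xi$. By (15), $m_1<m_2$ at $\lambda_1$ and $m_1>m_2$ at $\lambda_2$. Hence $m_1=m_2$ for some $\lambda$.

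For that $\lambda$, each of the two intervals contains a global minimizer of $\Psi_\lambda$. Neither minimizer is $\delta$, since (15) gives $\Psi_\lambda(\xi_0)<\Psi_\lambda(\delta)$. They are therefore distinct, and Theorem 2 is proved.

The case of a constant total already separates the exponents.

**Corollary 2.** *Suppose the total $S$ is known, while its division may be random. Then $F$ has a unique maximizer in every such race if and only if $Q\le(\gamma+1)/(2\gamma)$. In particular this is always so when $\gamma\le1$.*

## §5. The Number of Local Maxima.

In the pari-mutuel case, failure of (C) can produce any number of local maxima.

**Theorem 3.** *Let $\gamma=1$, and let a distribution supported in a compact subinterval of $(0,\infty)$ violate (C). For every $N\geq1$ there is a race with $N+2$ horses, whose total has this distribution, and for which $F$ has at least $N$ local maximizers.*

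We start from a degenerate critical point and add $N$ long shots, which enter the bet one after another.

Let $a>0$ be a constant to be chosen, let $\eta>0$ be small, and put $Q'=(1-Na\eta)Q$. Condition (C) still fails with $Q'$ in place of $Q$. Apply (10) with $Q'$, taking $A$ to be the whole space. By (12) and (13), this gives $t^*=(1+\beta S)/2$ with

$$Et^*=1/Q',\qquad E[t^*(t^*-1)/S]<0.$$

On the segment from $t^*$ to the constant $1/Q'$, the quadratic function $E[t(t-1)/S]$ changes sign. It therefore has a single zero there, which depends continuously on $Q'$. From now on $t$ denotes this zero. It is an affine function of $S$ with positive coefficients, and

$$t>\tfrac12,\qquad Q'Et=1,\qquad E[t(1-t)/S]=0. \tag{16}$$

Let $S_*>0$ be the argument at which this affine function equals $1$. Both $1-t$ and $t/S-1/S_*$ have the sign of $S_*-S$. Thus (16) gives

$$E\Big[\frac{t^2(1-t)}{S^2}\Big]=E\Big[\Big(\frac tS-\frac1{S_*}\Big)\frac{t(1-t)}S\Big]>0.$$

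Using the function $t$ which belongs to $\eta=0$, define the positive constants

$$M=QE[t^2(1-t)/S^2],\qquad h=E[1/S],\qquad K=h+QE[t/S].$$

Put $u_1=7/16$, and $u_k=k-\frac12$ for $2\le k\le N$.

Let $J$ be independent of $S$, with the following probabilities and stakes.

- Horses 1 and 2 each win with probability $(1-Na\eta)/2$, and then $s_J=S/(2t)$.
- Horse $k+2$ wins with probability $a\eta$, and then $s_J=Qa\eta(1+\eta Ku_k)S$.

In each case divide the remainder of $S$ equally among the losers.

Consider the bets $x_1=x_2=\eta u/2$ and $x_{k+2}=\eta^2w_k$, with $(u,w)\geq0$ in a bounded set. By (16), the expected return from the first two horses, less the stakes on them, is

$$Q'E\Big[(S+x_0)\frac{t\eta u}{S+t\eta u}\Big]-\eta u=\eta^3\big[-Mu^3+(K-h)uw_0\big]+o(\eta^3).$$

The corresponding quantity for horse $k+2$ is

$$\eta^2w_k\,E\Big[\frac{1+x_0/S}{1+\eta Ku_k+\eta w_k/(QaS)}-1\Big]=\eta^3w_k\Big[hu-Ku_k-\frac{hw_k}{Qa}\Big]+o(\eta^3).$$

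Hence $F/\eta^3$ converges, uniformly on bounded sets, to

$$-Mu^3+\sum_{k=1}^N w_k\Big[K(u-u_k)-\frac{hw_k}{Qa}\Big]. \tag{17}$$

Choose $a=12Mh/(QK^2)$. The function (17) is strictly concave in $w$, and its maximum over $w\ge0$ is

$$-Mu^3+3M\sum_{k=1}^N(u-u_k)_+^2.$$

For $l=1,\dots,N$ and $|u-l|\le\frac12$, the derivative of this expression is $3M[\frac18-(u-l)^2]$. So (17) has $N$ strict local maximizers, with $u=l+1/\sqrt8$.

For small $\eta$, uniform convergence gives a local maximizer near each of them for the restriction of $F$ to $x_1=x_2$. Replacing $x_1$ and $x_2$ by their mean never decreases $F$. These points are therefore local maximizers of $F$ itself, which proves Theorem 3.

## §6. Concave Utilities.

By a *utility* we mean a strictly increasing concave function $\varphi$ on the real line. This includes logarithmic utility when the budget is smaller than the bettor's fortune, since the logarithm may be continued linearly below the attainable values.

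Let $R$ be the ratio of the essential supremum of $S$ to its essential infimum. The condition which now replaces (C) is

$$R<\infty\quad\text{and}\quad d(\sqrt R)\le\tau. \tag{D}$$

For $\gamma=1$ it reads

$$R\le R^*(Q)=\frac{(1+\sqrt{1-Q})^4}{Q^2}. \tag{18}$$

**Theorem 4.** *If (D) holds, there is a $c>0$ such that $E\varphi(\Pi)$ is strictly concave in the coordinates (3), for every utility $\varphi$. It then has a unique maximizer on every nonempty compact convex set of bets.*

*Conversely, let a distribution on $(0,\infty)$ with finite mean violate (D). Then there are a race whose total has this distribution, a utility $\varphi$, and a budget $B$, such that $E\varphi(\Pi)$ has two global maximizers on $\{x\ge0:\ x_0\le B\}$.*

Assume (D), and let $c$ be the geometric mean of the essential bounds of $S$. Then $d(S/c)_+\le\tau$ almost surely. By (6) and (7), $\Pi$ is almost surely concave in $y$.

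Condition (C) also holds, so by Theorem 1 the expectation of $\Pi$ is strictly concave in $y$. On any given segment, the midpoint inequality for $\Pi$ is therefore strict with positive probability. Applying $\varphi$ and taking expectations proves the first part.

Now suppose that (D) fails. If (C) also fails, use Theorem 2 with a linear utility and a large budget. We may thus assume (C). Then $d(1)\le\tau$, so $R>1$. Also $E[1/S]<\infty$, so that

$$P(S<u)\le uE[1/S;\,S<u]=o(u)\qquad(u\to0). \tag{19}$$

Choose $0<a<b$ such that $d(\sqrt{b/a})>\tau$ and both $\{S\le a\}$ and $\{S\ge b\}$ have positive probability. Inside these two events choose events of equal positive probability on which $S$ is bounded away from $0$ and $\infty$. Let $A$ be their union.

For $S_1\le a$ and $S_2\ge b$, the evenness and convexity of $d$ in $\log r$ give

$$d(S_1/c)+d(S_2/c)\ge2d\big(\sqrt{S_2/S_1}\big)\ge2d\big(\sqrt{b/a}\big).$$

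Thus (8) holds for the conditional probability $P(\,\cdot\mid A)$. Define $t$ and $\psi_\lambda$ by (10) and (11), using this conditional probability. Then (13) holds.

We use the symmetric race (14), with parameters to be chosen. For every nondecreasing concave $\varphi$, equal division maximizes $E\varphi(\Pi)$ on $\Gamma(\xi)$. For these bets:

- On $A$, the conditional mean of $\Pi$ is $Q[\psi(0)-\psi_\lambda(\xi)]$. Moreover $\Pi\le K\xi$ there for $\xi\le1$, with a constant $K>0$ independent of $n$, $\lambda$ and $\varepsilon$.
- Off $A$, we have $\Pi\le QS-(1-Q)\xi$. If $\xi>0$, then $\Pi$ tends to this bound as $\varepsilon\to0$.

For a small $\xi_1>0$ put $\varphi_0(z)=\min(z,K\xi_1)$ and

$$H(\xi)=E\big[\varphi_0\big(QS-(1-Q)\xi\big);A^c\big].$$

The function $H$ is nonincreasing. By (19),

$$H(0)-H(\xi_1)\le\xi_1P\big(QS<(K+1)\xi_1\big)=o(\xi_1^2).$$

In view of (13), we can fix $\xi_1\le1$, and then $\lambda<1$, so that

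$$QP(A)\big[\psi(0)-\psi_\lambda(\xi_1)\big]+H(\xi_1)>H(0). \tag{20}$$

Fix $n>(\gamma+1)/\lambda$. Choose $\delta\in(0,\xi_1)$ such that $\psi_\lambda$ is strictly increasing on $[0,\delta]$.

Let $V(\xi)$ be the value of $E\varphi_0(\Pi)$ at the equal division of $\xi$. For $0\le\xi\le\xi_1$,

$$V(\xi)\le QP(A)\big[\psi(0)-\psi_\lambda(\xi)\big]+H(\xi),$$

and for $\xi>0$ the difference between the two sides tends to zero with $\varepsilon$. The right side is strictly decreasing on $[0,\delta]$. Together with (20), this shows that for small $\varepsilon$

$$V(\delta)<\max_{[0,\delta]}V<V(\xi_1). \tag{21}$$

These inequalities persist when $\varphi_0$ is replaced by the utility $\varphi(z)=\varphi_0(z)+\eta z$ with $\eta>0$ small. After this replacement, let $B$ be the first point beyond $\delta$ at which $V$ returns to $\max_{[0,\delta]}V$. With budget $B$ there is one maximizer with $x_0<\delta$ and another with $x_0=B$. This completes the proof.

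The first part of the theorem also applies when the randomness comes from competing bettors. Let $\gamma=1$, and suppose that a state in a finite set determines the winner and the positive stakes of the public, whose total lies in $[a,b]$, $a>0$. Finitely many bettors act simultaneously. Bettor $i$ has a prior of full support, a utility, a budget $B_i$, and a private signal which is a function of the state. We assume that no signal rules out any horse.

**Corollary 3.** *In this game suppose that $b+\sum_{k\ne i}B_k\le R^*(Q)\,a$ for every $i$. Then a Bayes–Nash equilibrium exists, and every equilibrium is in pure strategies.*

Given a signal and any mixed strategies of the rivals, a bettor faces a race which satisfies (18). By Theorem 4 the best reply is unique, so no equilibrium involves randomization. Uniqueness and compactness make the best reply to a pure profile continuous in that profile. Brouwer's theorem then gives an equilibrium.

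For $Q=4/5$ we have $R^*=6.854\ldots$. If the public's total is known, the rivals of each bettor may thus have combined budgets of $5.85$ times that total.

## §7. The Case of an Independent Winner.

The sufficient conditions above apply in particular when $J$ is independent of $s$. I have not determined the exact conditions for this smaller class of races. The next result limits how much (18) could be relaxed.

**Theorem 5.** *Let $\gamma=1$, let $t_1\in(0,1)$ be rational, and put $t_2=1+2\tau+t_1(1-t_1)$. If*

$$R>\frac{t_2(t_2-1)}{t_1^2(1-t_1)}, \tag{22}$$

*then there is a race with $J$ independent of $s$ and $S\in\{1,R\}$, in which $F$ has a local maximizer that is not global.*

Write $t_1=k/n$. For the moment we allow zero stakes and a zero probability. Horses $1,\dots,n$ each win with probability $1/n$, and horse $n+1$ never wins. Independently of the winner, the following two cases are equally likely.

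- The total is $1$, and it is divided equally among $k$ of the first $n$ horses, chosen uniformly at random. In this case put $t=t_1$.
- The total is $R$. Each of the first $n$ horses carries $R/(nt_2)$, and the last carries the rest. In this case put $t=t_2$.

Let $A$ be the event $s_J>0$, and define $\psi$ by (11) with $\lambda=1$. From (12) and (22),

$$\psi'(0)=\tau+\tfrac12t_1(1-t_1)+\tfrac12(1-t_2)=0,\qquad \psi''(0)=-t_1^2(1-t_1)+\frac{t_2(t_2-1)}R<0.$$

After a slight decrease of $t_2$, there are $0<\delta<\xi_1$ such that $\psi$ is strictly increasing on $[0,\delta]$ and $\psi(\xi_1)<\psi(0)$.

Now replace each $s_j$ by $(1-\varepsilon)s_j+\varepsilon S/(n+1)$. Give the last horse probability $\varepsilon$ and each of the others probability $(1-\varepsilon)/n$. This is a race with an independent winner.

In (2), discard the nonnegative term $(x_0+S)q$ when the winner is the last horse or originally had zero stake. By convexity and symmetry,

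$$G(\xi)\le Q\big(ES-\psi(\xi)\big)+o(1)$$

as $\varepsilon\to0$, uniformly on bounded intervals. Equal division among the first $n$ horses shows that $G(\xi)\to Q(ES-\psi(\xi))$ for each $\xi>0$. Thus $G$ satisfies the inequalities (21) when $\varepsilon$ is small. A maximizer of $F$ subject to $x_0\le\delta$ then has $x_0<\delta$, so it is a local maximizer, and it is not global. This proves the theorem.

For $Q=4/5$ and $t_1=3/4$, the bound (22) is $8.25$, as against $R^*=6.854\ldots$. As $Q\to1$, the choice $t_1=1-\sqrt\tau+O(\tau)$ makes the bound $1+4\sqrt\tau+O(\tau)$. This is also the expansion of $R^*$. So when the track's take is small, (18) is sharp to leading order even for an independent winner.
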